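# A direct proof of the convex hull theorem for two-sided superincreasing 0–1 knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angulo, Ahmed and Dey proved that, for nonnegative superincreasing weights, the convex hull of a two-sided 0–1 knapsack set is described by the variable bounds and the minimal cover and reverse cover inequalities. We prove this from the definitions, by writing each non-binary solution of these inequalities as a convex combination of two other solutions. We also recover their extended formulation of size $\mathcal O(mn)$ for the hull of the vertices of the $n$-cube that remain after $m\ge 1$ are forbidden.

## 1 Introduction

Suppose that a list $V$ of $m\ge1$ points is deleted from $B:=\{0,1\}^n$. Angulo, Ahmed and Dey [1] describe $conv(B\setminus V)$ with $\mathcal O(mn)$ variables and constraints. Almost all of their work goes into one theorem, Theorem 2 below, on two-sided knapsack sets with superincreasing weights. Their proof is an induction with three cases, the last of which projects a disjunctive formulation through a second induction.

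The one-sided case is due to Laurent and Sassano [7]. Muldoon, Adams and Sherali [8] obtained the two-sided case independently of [1]. Gupte [5] and Barbato et al. [4] extend it to bounded integer variables. They work with the lexicographic order, describe the one-sided hulls, and then show that the two descriptions can be combined.

Our proof has a single step: we split a point at its last fractional coordinate and check that both parts are feasible. The closest earlier argument is Gupte's,¹ where the decomposition along the last coordinate comes after the one-sided hulls have been determined. The observation here is that feasibility of the two parts follows straight from the definition of a cover. The proof therefore needs no one-sided theorem, lexicographic order, classification of covers, disjunctive formulation or induction.

¹ We do not claim the coordinatewise minimum in (3) as new. As we recall it, the same device supplies a solution of a disjunctive system in [5, Section 4]. We have not examined the proof in [8].

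## 2 Intervals of binary numbers

We first recall the reduction in [1]. Write $N:=\{1,\dots,n\}$ and read $x\in B$ as the integer $\sigma(x):=\sum_{i\in N}2^{i-1}x_i$. For integers $0\le a\le b\le 2^n-1$, put

$$K(a,b):=\{x\in B:\ a\le\sigma(x)\le b\}.$$

Deleting the $m$ numbers $\sigma(v)$, $v\in V$, from $\{0,\dots,2^n-1\}$ leaves $r\le m+1$ nonempty runs of consecutive integers. If run $l$ goes from $a_l$ to $b_l$, then

$$B\setminus V=\bigcup_{l=1}^{r}K(a_l,b_l).\tag{1}$$

The next section describes the hull of each piece, for a larger class of weights.

## 3 Two-sided knapsack sets with superincreasing weights

For $x\in\mathbb R^n$ and $S\subseteq N$, write $x(S):=\sum_{i\in S}x_i$ and $\bar x:=\mathbf 1-x$.

**Definition 1.** *We call $w\in\mathbb Z^n_+$ superincreasing when $w_1+\dots+w_{k-1}\le w_k$ for every $k\in N$.*

A set $C\subseteq N$ is a *cover* of $b$ if $w(C)>b$. A set $R\subseteq N$ is a *reverse cover* of $a$ if $w(N\setminus R)<a$. The inclusion-minimal sets of each kind form the families $\mathcal C_w(b)$ and $\mathcal R_w(a)$. Define

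$$K_w(a,b):=\{x\in\{0,1\}^n:\ a\le w^\top x\le b\},$$

$$P_w(a,b):=\left\{x\in[0,1]^n:\ \begin{array}{ll}x(R)\ge1&\forall R\in\mathcal R_w(a)\\ x(C)\le|C|-1&\forall C\in\mathcal C_w(b)\end{array}\right\}.$$

**Theorem 2** ([1, 8]). *Let $w\in\mathbb Z^n_+$ be superincreasing and let $a,b$ be integers with $0\le a\le b\le w(N)$. Then $conv(K_w(a,b))=P_w(a,b)$.*

*Proof.* Every cover or reverse cover contains a minimal one. Hence a point $x\in[0,1]^n$ lies in $P:=P_w(a,b)$ exactly when

$$x(R)\ge1\ \text{ for every reverse cover }R,\qquad \bar x(C)\ge1\ \text{ for every cover }C.\tag{2}$$

A binary vector violates (2) if and only if its zeros contain a reverse cover or its ones contain a cover, that is, if and only if its weight is below $a$ or above $b$. So the binary points of $P$ are those of $K_w(a,b)$. Since $P$ is a bounded polyhedron, it remains to show that a non-binary $x\in P$ is not extreme.

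Let $k$ be the largest index with $0<x_k<1$, and put $t:=x_k$. Define $y,z\in[0,1]^n$ by $y_k:=0$, $z_k:=1$ and

$$y_i:=\min\Big\{1,\frac{x_i}{1-t}\Big\},\qquad \bar z_i:=\min\Big\{1,\frac{\bar x_i}{t}\Big\}\qquad(i\ne k).\tag{3}$$

Then $x=(1-t)y+tz$. This is clear in coordinate $k$, and for $i\neq k$,

$$(1-t)y_i+tz_i=\min\{1-t,\ x_i\}+\max\{0,\ x_i-(1-t)\}=x_i.$$

**Claim:** $y\in P$.

Let $R$ be a reverse cover. If $y_i=1$ for some $i\in R$, then $y(R)\ge1$. Otherwise

$$y(R)=\frac{x(R\setminus\{k\})}{1-t}\ge\frac{x(R)-t}{1-t}\ge1.$$

For the covers, let $S:=\{i>k:\ x_i=1\}$. Since $\bar x(S\cup\{k\})=1-t<1$, the set $S\cup\{k\}$ is not a cover, by (2). By the choice of $k$, the support of $y$ lies in $S\cup\{1,\dots,k-1\}$, so its weight is at most

$$w(S)+w_1+\dots+w_{k-1}\le w(S)+w_k\le b.$$

Thus every cover $C$ contains an index $i$ with $y_i=0$, which gives $\bar y(C)\ge1$. $\Diamond$

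The claim also gives $z\in P$, by symmetry. Indeed, with $W:=w(N)$, the reverse covers of any number $c$ are the covers of $W-c$. By (2), complementation therefore exchanges $P$ and $P':=P_w(W-b,W-a)$. Now (3) produces $\bar z$ from $\bar x\in P'$ exactly as it produces $y$ from $x$. The claim applied to $P'$ yields $\bar z\in P'$, that is, $z\in P$.

Since $y\ne z$ and $0<t<1$, the point $x$ is not extreme. $\square$

The proof allows zero weights, equalities in Definition 1, and an empty $K_w(a,b)$. Taking $a=0$ gives the one-sided description of [7].

In the one-sided case one can instead list the minimal covers and use total unimodularity, as in [6, Theorem 1]. The two-sided constraint matrix need not be totally unimodular. For $w=(1,2,4,8)$, $a=1$ and $b=8$, its rows are the incidence vectors of $\{1,4\}$, $\{2,4\}$, $\{3,4\}$ and $\{1,2,3,4\}$, and its determinant is $-2$.

## 4 Formulations of $conv(B\setminus V)$

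For $0\le c\le 2^n-1$, let $N^c\subseteq N$ be the support of $\sigma^{-1}(c)$.

**Corollary 3** ([1, 8]). *For integers $0\le a\le b\le2^n-1$,*

$$conv(K(a,b))=\left\{x\in[0,1]^n:\ \begin{array}{ll}x_i+\sum_{j>i,\ j\notin N^a}x_j\ge1&\forall i\in N^a\\[2pt] \bar x_i+\sum_{j>i,\ j\in N^b}\bar x_j\ge1&\forall i\in N\setminus N^b\end{array}\right\}.$$

*Proof.* Apply Theorem 2, in the form (2), with $w_i=2^{i-1}$. A set $C$ is a cover of $b$ exactly when $C\neq N^b$ and the largest index at which the two sets differ belongs to $C$. Hence the sets $\{i\}\cup\{j\in N^b: j>i\}$ with $i\notin N^b$ are covers, and every cover contains one of them. This gives the second family. The first follows in the same way, because the reverse covers of $a$ are the covers of $2^n-1-a$, and $N^{2^n-1-a}=N\setminus N^a$. $\square$

Balas [3] showed that, for nonempty polytopes $Q_l=\{x: A_lx\le d_l\}$,

$$conv\Big(\bigcup_l Q_l\Big)=\Big\{\sum_l x^l:\ A_lx^l\le\lambda_ld_l\ \ \forall l,\quad \lambda\ge0,\quad \sum_l\lambda_l=1\Big\}.$$

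There are at most $m+1$ pieces in (1), and Corollary 3 describes the hull of each by at most $4n$ inequalities. This yields the formulation of [1], with $\mathcal O(mn)$ variables and constraints.

If only the size bound is wanted, knapsack sets can be avoided. Angulo, Ahmed, Dey and Kaibel [2, Section 3.1.2] obtain $n(m+4)$ inequalities by applying Balas's theorem recursively. Their decomposition by prefixes [2, Proposition 15] leads to the following closed form, which needs neither the recursion nor Balas's theorem.

Let $U$ be the set of binary strings of length between $1$ and $n$ that are not a prefix of any member of $V$, but become one when their last digit is deleted. For $u\in U$, let $\ell^u,h^u\in B$ be $u$ padded with zeros and with ones, respectively.

**Proposition 4.** *If $V\subseteq B$ has $m\ge1$ elements, then*

$$conv(B\setminus V)=\Big\{x\in\mathbb R^n:\ \exists\lambda\in\mathbb R^U_+,\ \ \sum_u\lambda_u=1,\ \ \sum_u\lambda_u\ell^u\le x\le\sum_u\lambda_uh^u\Big\}.$$

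*This system has at most $mn$ additional variables, at most $n(m+2)$ inequalities, and one equation.*

*Proof.* Each $u\in U$ arises by flipping the last digit of a nonempty prefix of a member of $V$. Hence $|U|\le mn$, which gives the counts.

A binary vector lies outside $V$ exactly when it has a prefix in $U$, namely its shortest prefix shared with no member of $V$. So $B\setminus V$ consists of the vertices of the boxes $[\ell^u,h^u]$. The right-hand side is convex and contains these boxes, so it contains $conv(B\setminus V)$.

Conversely, given a solution $(x,\lambda)$, choose $\theta_i\in[0,1]$ for each $i\in N$ such that

$$x_i=\sum_u\lambda_u\big((1-\theta_i)\ell^u_i+\theta_ih^u_i\big).$$

This expresses $x$ as a convex combination of points of the boxes, so $x\in conv(B\setminus V)$. $\square$
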